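# Unitarity estimation with unentangled inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unitarity of an $n$-qubit channel can be estimated to precision $\epsilon$ with $O(\epsilon^{-2})$ calls, but the algorithms known to achieve this feed the channel with entangled states. We ask what the task costs when every input must be a product of single-qubit states, while the outputs may be stored and processed jointly. For all $n$ and all sufficiently small $\epsilon=2^{-k}$, we show that the query complexity is $(2+n/k)^{\Theta(k)}$. This is $n^{\Theta(\log(1/\epsilon))}$ when $\epsilon\ge2^{-\sqrt n}$. The upper bound holds for every channel, and the lower bound holds for adaptive algorithms even on unital channels. For unital channels, non-adaptive algorithms and fixed small $\epsilon$, the exponent of $n$ is $\log_3(1/\epsilon)$ up to an additive $O(\log\log(1/\epsilon))$. Finally, for unital channels with $n$ even and $\epsilon\ge1/n$, Bell pairs among the input qubits restore the cost $O(\epsilon^{-2})$.

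## 1 Introduction

A benchmark for a quantum device is only as reliable as the states used to probe it. Preparing an entangled probe takes multi-qubit gates, which are often the components under test. It is therefore useful to know which benchmarks can be measured with unentangled probes. Process fidelity is one of them: Flammia and O'Donnell [4] estimate it from $O(\epsilon^{-2})$ product inputs, whatever the number of qubits.

**Problem statement.** We ask the same question for the unitarity. Let $\mathcal E$ act on $n$ qubits, let $d=2^n$, and let $\mathfrak J(\mathcal E)$ be its Jamiołkowski state. The unitarity
$$\mathfrak u(\mathcal E)=\operatorname{tr}\big(\mathfrak J(\mathcal E)^2\big)$$
equals $1$ exactly for unitary channels. A close variant is used to distinguish coherent from incoherent noise [3].

Two algorithms estimate $\mathfrak u$ with $O(\epsilon^{-2})$ calls. The first runs SWAP tests on Jamiołkowski states [2], so it entangles the input with a reference. The second, by Chen, Wang, Long and Ying [1], removes the reference by expressing $\mathfrak u$ through the preservation of purity and of orthogonality. Its inputs are Haar-random, and hence highly entangled. Shadow process tomography can use product inputs and has been considered for verifying unitarity [5], but its cost is exponential in $n$. We know of no earlier subexponential estimator with product inputs.

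**Product access.** An algorithm with *product access* has an unlimited quantum memory. Before each call it applies an arbitrary instrument to this memory. The classical outcomes obtained so far specify a state $|\psi_1\rangle\otimes\cdots\otimes|\psi_n\rangle$, which is sent through $\mathcal E$, and the output joins the memory. Separable mixed inputs are included by randomization. An output cannot be reused as an input, since it may be entangled. The algorithm is *non-adaptive* if all inputs are chosen before the first call.

Only the inputs are restricted. Some quantum memory is necessary for a subexponential algorithm, since incoherent access requires $\Omega(\sqrt d)$ calls [1].

### 1.1 Our results

An estimate to precision $\epsilon$ has additive error at most $\epsilon$ with probability at least $2/3$. Throughout, $k=\log_2(1/\epsilon)$. A channel is *unital* if it is trace-preserving and $\mathcal E(I)=I$.

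**Theorem (Upper bounds, see Section 3).** *For $\epsilon\le1/2$, non-adaptive algorithms with product access estimate $\mathfrak u(\mathcal E)$ to precision $\epsilon$ at the following costs.*

- ***All channels,*** *including non-trace-preserving ones: $(2+n/k)^{O(k)}$ calls.*
- ***Unital channels:*** *$O\big(k\epsilon^{-2}\sum_{w\le\log_3(2/\epsilon)}\binom nw\big)$ calls.*

At every fixed precision, the cost is thus polynomial in the number of qubits. The degree of this polynomial must grow as the precision improves.

**Theorem (Lower bounds, see Section 4).** *Let $\epsilon$ be below an absolute constant. Even for unital channels, estimating $\mathfrak u(\mathcal E)$ to precision $\epsilon$ with product access requires the following.*

- ***Adaptive algorithms:*** *$(2+n/k)^{\Omega(k)}$ calls.*
- ***Non-adaptive algorithms,*** *for fixed $\epsilon$ and large $n$: $n^{\log_3(1/\epsilon)-O(\log k)}$ calls.*

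| | Unrestricted inputs [1, 2] | Product access | Product access: unital, non-adaptive, fixed $\epsilon$ |
|---|---|---|---|
| Upper bound | $O(\epsilon^{-2})$ | $(2+n/k)^{O(k)}$ | $O(n^{\log_3(2/\epsilon)})$ |
| Lower bound | $\Omega(\epsilon^{-2})$ | $(2+n/k)^{\Omega(k)}$ | $n^{\log_3(1/\epsilon)-O(\log k)}$ |

*Table 1. Query complexity for small $\epsilon$ when outputs can be processed jointly.*

**Applications.** Unlike process fidelity, unitarity has no $\operatorname{poly}(n,1/\epsilon)$ estimator with product inputs. For unital channels, little entanglement is needed to remove this obstruction. If $n$ is even and $\epsilon\ge1/n$, Bell pairs on a random matching of the input qubits give an $O(\epsilon^{-2})$ algorithm (Section 5). At $\epsilon=1/n$, two-qubit entanglement therefore lowers the cost from $n^{\Theta(\log n)}$ to $O(n^2)$.

### 1.2 Overview of the techniques

**Upper bound.** We first derive a product-state counterpart of the purity–orthogonality formula of [1]. It has one term for each Hamming distance between two inputs, with the weights $(-1/2)^w$ that also occur in [4]. For unital channels, the first $O(k)$ terms suffice after reweighting. We estimate them with the averaged SWAP observable of [7]. The reason truncation works is that random product states damp high-weight Pauli operators, as in the learning algorithm of Huang, Chen and Preskill [6].

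For general channels, the bound on this truncation error loses a factor as large as $d$. We instead use that $\mathfrak u$ is the mean overlap of the environment states produced by two independent inputs. The environment is inaccessible, but the part of it reached from a small Hamming ball can be represented on the outputs. We carry this representation along a random walk, projecting from each ball to the next, much as in Zeno-type state generation [11]. A variational argument shows that the projections cannot inflate the estimate. A low-degree trial function shows that they lose little.

**Lower bound.** We construct two Pauli channels with different unitarities that, on every product input, flip $i$ qubits with the same probability for all $i<m$. Similar generating-function constructions appear in population recovery [9]. The events with at least $m$ flips are spread over at least $\binom nm$ orthogonal states. After a Haar-random unitary, they can be replaced by white noise with a small error in the Loewner order. This gives a one-sided likelihood bound in the style of [1, 8], which here remains valid with quantum memory. An entropy argument squares the bound for non-adaptive algorithms, in analogy with the quantum collision problem [10].

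**Discussion.** We determine the leading constant in the exponent only for unital channels and non-adaptive algorithms. For adaptive algorithms on unital channels, our bounds leave a factor of two in that constant. We do not know whether non-unital channels require a larger constant.

## 2 Preliminaries

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $A^*$ for the entrywise conjugate of $A$. Sums over $P$ range over the $4^n$ Pauli strings, and $|P|$ is the number of non-identity factors. Recall that $\sum_P|\operatorname{tr}(AP)|^2=d\|A\|_2^2$.

### 2.1 Quantum channels and their environments

Let $\mathcal E(\rho)=\sum_iE_i\rho E_i^\dagger$ with $\sum_iE_i^\dagger E_i\le I$. If $\mathcal E$ is not trace-preserving, a failed call returns an orthogonal flag state. Define
$$\mathcal C(A)_{il}=\operatorname{tr}(E_i^\dagger E_lA),\qquad \tau=\mathcal C(I/d),\qquad \alpha_P=\|\mathcal C(P)\|_2^2/d^2 .$$
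Up to transposition, $\mathcal C(\rho)$ is the state of the environment. It is positive semidefinite and has trace at most $1$.

**Proposition 1.**

1. $\mathfrak u(\mathcal E)=\operatorname{tr}\tau^2=\alpha_I$.
2. $\operatorname{tr}[\mathcal E(|\phi\rangle\langle\phi|)\,\mathcal E(|\psi\rangle\langle\psi|)]=\|\mathcal C(|\phi\rangle\langle\psi|)\|_2^2$.
3. $\sum_P\alpha_P=\operatorname{tr}(\mathcal E(I)^2)/d$. *This equals $1$ for unital $\mathcal E$.*
4. *For every channel and every unit vector $c$,* $\sum_P\|\mathcal C(P)c\|^2/d^2\le1$.

*Proof.* The quantities in item 1 all equal $d^{-2}\sum_{i,l}|\operatorname{tr}(E_i^\dagger E_l)|^2$. Both sides of item 2 equal $\sum_{i,l}|\langle\psi|E_i^\dagger E_l|\phi\rangle|^2$. Both sides of item 3 equal $\sum_{i,l}\|E_i^\dagger E_l\|_2^2/d$.

For item 4, put $E_c=\sum_lc_lE_l$. Cauchy–Schwarz gives $\|E_c\|\le1$. Since $(\mathcal C(P)c)_i=\operatorname{tr}(E_i^\dagger E_cP)$, the sum equals $\sum_i\|E_i^\dagger E_c\|_2^2/d\le\sum_i\|E_i\|_2^2/d\le1$. ∎

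### 2.2 Product bases and a polynomial

Let $b\in\{X,Y,Z\}^n$ be uniformly random. For $x\in\{0,1\}^n$, we write $|x\rangle$ for the product state whose $l$-th qubit has $b_l$-eigenvalue $(-1)^{x_l}$. Then
$$|x\rangle\langle x|=\frac1d\sum_{S\subseteq[n]}\chi_S(x)P_{b,S},\qquad \chi_S(x)=(-1)^{\sum_{l\in S}x_l},\tag{1}$$
where $P_{b,S}$ equals $b$ on $S$ and the identity elsewhere. A given $P$ occurs among the $P_{b,S}$ with probability $3^{-|P|}$.

**Lemma 1.** *For $0<\theta<1$ and an integer $j\ge0$, there is a real polynomial $p(t)=\sum_{i\le j}a_i\binom ti$ with $|a_i|\le2^i$ and*
$$\sum_{w\ge0}(p(w)-\delta_{w0})^2\theta^w=\theta^{j+1}.$$

*Proof.* The rational function
$$f(z)=1-\Big(\frac{\theta(1-z)}{1-\theta z}\Big)^{j+1}$$
vanishes at infinity, and its only pole is at $1/\theta$, of order $j+1$. By partial fractions, its Taylor coefficients are $p(w)\theta^w$ for a polynomial $p$ of degree at most $j$. On the circle $|z|=\theta^{-1/2}$ we have $|f-1|^2=\theta^{j+1}$, so Parseval's identity gives the stated sum. Consequently $|p(w)|\le1$ for $1\le w\le j$. Also $p(0)=1-\theta^{j+1}$. Since $a_i$ is the $i$-th finite difference of $p$ at $0$, we get $|a_i|\le2^i$. ∎

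## 3 Upper bounds

### 3.1 Local orthogonality-preservation and unital channels

**Definition 1.** The *orthogonality-preservation index at distance $w$* is
$$\mathfrak o_w(\mathcal E)=\mathbb E_{b,x}\sum_{y:\,|x\oplus y|=w}\operatorname{tr}\big[\mathcal E(|x\rangle\langle x|)\,\mathcal E(|y\rangle\langle y|)\big],$$
where $x$ is uniform. In particular, $\mathfrak o_0$ is the mean output purity.

**Theorem 1.** *For every channel,*
$$\mathfrak o_w=2^w\sum_P\alpha_P3^{-|P|}\binom{|P|}w,\qquad\text{and hence}\qquad \mathfrak u=\sum_{w=0}^n\Big(-\frac12\Big)^w\mathfrak o_w .$$

*Proof.* Fix the set $D$ on which $x$ and $y$ differ. Substitute $|x\rangle\langle y|=d^{-1}\sum_P\langle y|P|x\rangle P$ in Proposition 1(2). The average of $\langle y|P|x\rangle\langle x|P'|y\rangle$ factors over the qubits.

A qubit outside $D$ contributes $0$ if $P_l\ne P'_l$, contributes $1$ if both are $I$, and contributes $1/3$ otherwise. On a qubit in $D$ we have $|y_l\rangle\langle y_l|=I-|x_l\rangle\langle x_l|$, so the corresponding values are $0$, $0$ and $2/3$. Summing over $D$ gives the first identity. The second follows from the binomial theorem. ∎

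**Theorem 2 (Upper bound, unital channels).** *Let $\epsilon\le1/2$ and $j=\lfloor\log_3(2/\epsilon)\rfloor$. For unital $\mathcal E$, a non-adaptive algorithm with product access estimates $\mathfrak u$ to precision $\epsilon$ with $O\big(j\epsilon^{-2}\sum_{w\le j}\binom nw\big)$ calls.*

*Proof.* Apply Lemma 1 with $\theta=1/9$. Then $3^{-w}|p(w)-\delta_{w0}|\le3^{-j-1}$ for all $w$. Theorem 1 and Proposition 1(3) give
$$\Big|\sum_{w\le j}a_w2^{-w}\mathfrak o_w-\mathfrak u\Big|\le3^{-j-1}\sum_P\alpha_P<\epsilon/2.\tag{2}$$

To estimate $\mathfrak o_w$ for $w\le n$, draw $b$ and $x$, and put $R=\binom nw$. Let $\rho=\mathcal E(|x\rangle\langle x|)$. Let $\sigma$ be the average output over the strings $y$ at distance $w$ from $x$. Unitality gives $\sigma\le I/R$.

On $\rho^{\otimes R}\otimes\sigma^{\otimes R}$, measure $R^{-1}\sum_{s,t}\mathrm{SWAP}_{s,t}$, where $s$ indexes the copies of $\rho$ and $t$ those of $\sigma$. Its mean is $R\operatorname{tr}(\rho\sigma)$, which averages to $\mathfrak o_w$. Grouping pairs of swaps by their common indices bounds its second moment by
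$$1+R\operatorname{tr}(\rho\sigma^2+\rho^2\sigma)+R^2\operatorname{tr}(\rho\sigma)^2\le4 .$$
Since $|a_w2^{-w}|\le1$, Chebyshev's inequality shows that $O(j\epsilon^{-2})$ repetitions for each $w$ suffice. ∎

### 3.2 General channels

If $\mathcal E$ resets all qubits, then $\sum_P\alpha_P=d$ and the argument for (2) fails. We will use Proposition 1(4) instead. Set
$$\gamma=\frac{\epsilon}{50},\quad j=\Big\lceil7\log_2\frac1\gamma\Big\rceil,\quad N=\Big\lceil\frac n\gamma\Big\rceil,\quad B=\sum_{w\le j}\binom nw,\quad \eta=\Big(\frac{\gamma^4}{2^jBN}\Big)^2 .$$

Fix $b$, and let $B_x$ be the Hamming ball of radius $j$ around $x$. Define
$$e(x)=\mathcal C(|x\rangle\langle x|),\qquad \sigma_x=\sum_{y\in B_x}e(y),\qquad F_x=\sigma_x(\sigma_x+\eta)^{-1}.$$
The operator $F_x$ is a softened projector onto the environment vectors reached from $B_x$.

Let $x_0$ be uniform, and obtain $x_t$ from $x_{t-1}$ by resampling one uniformly chosen bit. Our algorithm estimates the mean over $b$ of
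$$Z_b=\mathbb E\operatorname{tr}\big[e(x_N)\,F_{x_N}\cdots F_{x_0}\,e(x_0)\,F_{x_0}\cdots F_{x_N}\big].$$

**Lemma 2.** *For every channel, $\mathfrak u-21\gamma\le\mathbb E_bZ_b\le\mathfrak u+\gamma$.*

We defer the proof to Section 3.2.1 and first express $Z_b$ through the outputs. For $A\subseteq\{0,1\}^n$, let
$$\Theta_A=\sum_i\sum_{y\in A}|i\rangle\big(\langle y|\otimes\langle y|E_i^\dagger\big).$$
This maps an index register and an output register to the environment. Direct multiplication gives
$$\Theta_A\Theta_A^\dagger=\sum_{y\in A}e(y),\qquad C_{A,A'}:=\Theta_A^\dagger\Theta_{A'}=\sum_{y\in A,\,y'\in A'}|y\rangle\langle y'|\otimes\mathcal E(|y\rangle\langle y'|).\tag{3}$$
Put $W_A=\Theta_A(C_{A,A}+\eta)^{-1/2}$. This is a contraction, and $W_{B_x}W_{B_x}^\dagger=F_x$. The operators
$$M_0=W_{B_{x_0}}^\dagger W_{\{x_0\}},\qquad M_t=W_{B_{x_t}}^\dagger W_{B_{x_{t-1}}}\ \ (1\le t\le N),\qquad M_{N+1}=\Theta_{\{x_N\}}^\dagger W_{B_{x_N}}$$
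are therefore contractions on the index and output registers. By (3), they involve $\mathcal E(|y\rangle\langle y'|)$ only for $|y\oplus y'|\le2j+1$.

> **Algorithm 1.** One trial for estimating $\mathfrak u(\mathcal E)$ with product access.
>
> 1. Draw $b$ and the walk $x_0,\dots,x_N$.
> 2. Prepare $|x_0\rangle\langle x_0|\otimes\mathcal E(|x_0\rangle\langle x_0|)$. If the call fails, return $0$.
> 3. For $t=0,\dots,N+1$, perform a measurement whose success operator is $M_t$.
> 4. Return $1$ if all measurements succeed, and $0$ otherwise.

**Lemma 3.** *Algorithm 1 can be implemented non-adaptively with $\operatorname{poly}(B,2^j,n,1/\gamma)$ calls on products of Pauli eigenstates, changing its acceptance probability by at most $2\gamma$.*

The proof uses standard block-encoding tools and is given in Appendix A.

**Theorem 3 (Upper bound, all channels).** *For $\epsilon\le1/2$ and every channel $\mathcal E$, a non-adaptive algorithm with product access estimates $\mathfrak u$ to precision $\epsilon$ with $(2+n/k)^{O(k)}$ calls.*

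*Proof.* The state in step 2 is $C=C_{\{x_0\},\{x_0\}}$. We have
$$M_{N+1}\cdots M_0=\Theta_{\{x_N\}}^\dagger F_{x_N}\cdots F_{x_0}W_{\{x_0\}},\qquad W_{\{x_0\}}CW_{\{x_0\}}^\dagger=e(x_0)^2(e(x_0)+\eta)^{-1}.$$
The last operator is within $\eta$ of $e(x_0)$ in operator norm. Hence the ideal acceptance probability is within $\eta\le\gamma$ of $\mathbb E_bZ_b$. By Lemmas 2 and 3, the implemented trial has bias at most $24\gamma<\epsilon/2$, so averaging $O(\epsilon^{-2})$ trials suffices.

Finally, $j=\Theta(k)$, and $B$ is at most $(3n/j)^j$ if $j\le n$ and at most $2^j$ otherwise. Thus each of $B$, $2^j$, $n$ and $1/\gamma$ is at most $(2+n/k)^{O(k)}$. ∎

#### 3.2.1 Proof of Lemma 2

Equip matrix-valued functions on the cube with the inner product $\langle f,g\rangle=\mathbb E_x\operatorname{tr}(f(x)^\dagger g(x))$, and do likewise for vector-valued functions. Then $\|e\|\le1$. By (1), the Fourier coefficients of $e$ are $\mathcal C(P_{b,S})/d$. In particular, its mean is $\tau$.

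Let $L=\sum_l(1-\mathrm{flip}_l)/2$. It multiplies $\chi_S$ by $|S|$, and
$$\langle g,Lg\rangle=\tfrac14\sum_l\|g-\mathrm{flip}_l\,g\|^2.\tag{4}$$
The transition operator of the walk is $\mathcal T=1-L/n$. Define $(\mathcal Fg)(x)=F_xg(x)F_x$ and $\mathcal S=\mathcal F^{1/2}\mathcal T\mathcal F^{1/2}$. The operators $\mathcal T$, $\mathcal F$ and $\mathcal S$ all lie between $0$ and $1$, and
$$Z_b=\langle e,\mathcal F(\mathcal T\mathcal F)^Ne\rangle=\|\mathcal S^{N/2}\mathcal F^{1/2}e\|^2 .$$

**Upper estimate.** On $[0,1]$ we have $s^N\le(1+N(1-s))^{-1}$. The variational formula for the inverse of a positive operator gives
$$Z_b\le\sup_h\Big\{2\operatorname{Re}\langle e,\mathcal F^{1/2}h\rangle-\|h\|^2-N\langle h,(1-\mathcal S)h\rangle\Big\}.$$
Put $g=\mathcal F^{1/2}h$. Then $\|h\|\ge\|g\|$, and so $\langle h,(1-\mathcal S)h\rangle\ge\langle g,Lg\rangle/n$. Taking the supremum over all $g$ yields
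$$Z_b\le\langle e,(1+NL/n)^{-1}e\rangle\le\operatorname{tr}\tau^2+n/N\le\mathfrak u+\gamma .$$

**A trial function.** We construct a function that is close to $\tau$, varies slowly, and is nearly fixed by $\mathcal F$. Diagonalize $\tau=\sum_a\lambda_a|c_a\rangle\langle c_a|$. This decomposition does not depend on $b$. Take $p$ from Lemma 1 with $\theta=1/2$. For each $a$ with $\lambda_a\ge\gamma^2$, let
$$v_a(x)=\lambda_a^{-1}\,(p(L)e)(x)\,c_a .$$
By Parseval's identity, the bound $(1+w)3^{-w}\le2\cdot2^{-w}$, and Proposition 1(4),
$$
\begin{aligned}
\mathbb E_b\big[\|v_a-c_a\|^2+\langle v_a,Lv_a\rangle\big]
&=\lambda_a^{-2}\sum_P(1+|P|)\,3^{-|P|}\big(p(|P|)-\delta_{|P|,0}\big)^2\frac{\|\mathcal C(P)c_a\|^2}{d^2}\\
&\le\gamma^{-4}2^{-j}\le\gamma^3 .
\end{aligned}
$$

For a vector $v$, write $\tilde v=v/\max(1,\|v\|)$. The map $v\mapsto|\tilde v\rangle\langle\tilde v|$ is $2$-Lipschitz into the Hilbert–Schmidt norm. Define
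$$g(x)=\sum_{a:\,\lambda_a\ge\gamma^2}\lambda_a|\tilde v_a(x)\rangle\langle\tilde v_a(x)| .$$
Then $\|g\|\le1$. The omitted part of $\tau$ has Hilbert–Schmidt norm at most $\gamma$. Using $\sum_a\lambda_a\le1$, convexity and (4), we obtain
$$\mathbb E_b\|g-\tau\|\le2\gamma^{3/2}+\gamma\le3\gamma,\qquad \mathbb E_b\langle g,Lg\rangle\le4\gamma^3.\tag{5}$$

**Locality.** The summands of $L$ are commuting projectors, so
$$\binom Li=\sum_{|S|=i}\prod_{l\in S}\frac{1-\mathrm{flip}_l}2 .$$
Hence $(p(L)e)(x)$ is a linear combination of the $e(y)$ with $y\in B_x$, and its coefficients have total modulus at most $2^jB$. For such $y$ we have $e(y)^2\le e(y)\le\sigma_x$, and therefore
$$\|(1-F_x)e(y)\|^2\le\|(1-F_x)\sigma_x(1-F_x)\|\le\eta/4 .$$
Put $\xi=2^jB\sqrt\eta/\gamma^2=\gamma^2/N$. It follows that $\|(1-F_x)\tilde v_a(x)\|\le\xi/2$, and so
$$\|(1-\mathcal F^{1/2})g\|\le\|(1-\mathcal F)g\|\le\xi.\tag{6}$$

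**Final step.** By (6), $\langle g,\mathcal Sg\rangle\ge\langle g,\mathcal Tg\rangle-2\xi$. Since $(1-s^{N/2})^2\le N(1-s)$ on $[0,1]$, equation (5) gives
$$\mathbb E_b\|(1-\mathcal S^{N/2})g\|^2\le\frac Nn\cdot4\gamma^3+2N\xi\le10\gamma^2.\tag{7}$$
Also $2\langle e,\tau\rangle-\|\tau\|^2=\mathfrak u$, where $\tau$ is regarded as a constant function. Therefore
$$
\begin{aligned}
Z_b&\ge2\operatorname{Re}\langle e,\mathcal F^{1/2}\mathcal S^{N/2}g\rangle-\|g\|^2\\
&\ge\mathfrak u-4\|g-\tau\|-2\xi-2\|(1-\mathcal S^{N/2})g\| .
\end{aligned}
$$
By (5) and (7), the mean over $b$ is at least $\mathfrak u-(12+2+2\sqrt{10})\gamma\ge\mathfrak u-21\gamma$. ∎

## 4 Lower bounds

### 4.1 Prerequisites

For states $\rho_1,\dots,\rho_t$ on $\mathbb C^d$ and Haar-random $U$, write
$$\omega(\rho_1,\dots,\rho_t)=\mathbb E_U\bigotimes_{s\le t}U\rho_sU^\dagger .$$
Let $V_\pi$ permute the tensor factors according to $\pi\in\mathbb S_t$. For $t<d$, the Weingarten formula [12] states that
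$$\omega(\rho_1,\dots,\rho_t)=G^{-1}\sum_\pi\operatorname{tr}\big[V_\pi^{-1}(\rho_1\otimes\cdots\otimes\rho_t)\big]V_\pi,\qquad G=\sum_\pi d^{\#\mathrm{cycles}(\pi)}V_\pi .$$
The operator $G$ commutes with every $V_\pi$. Its eigenvalues are products $\prod(d+c)$ over the contents $c$ of a Young diagram with $t$ boxes, so they lie in $[(d-t)^t,(d+t)^t]$.

The next lemma says that, inside this average, a state with small eigenvalues can be replaced by the maximally mixed state.

**Lemma 4.** *Suppose $2t\le R\le d$ and $\|\rho_t\|\le1/R$. Put $\omega=\omega(\rho_1,\dots,\rho_t)$ and $\omega'=\omega(\rho_1,\dots,\rho_{t-1},I/d)$. Then*

1. $\omega\ge(1-2t/R)\,\omega'$;
2. $D(\omega\|\omega')\le t/R^2+O(t^2/d)$, *where $D$ is the relative entropy in nats.*

*Proof.* Adjoin an auxiliary space $(\mathbb C^d)^{\otimes(t-1)}$, and define
$$\Xi=\sum_{\pi\in\mathbb S_{t-1}}V_\pi\otimes V_\pi,\qquad K=\sum_{s<t}V_{(s\,t)}\otimes(\rho_t^*)_s ,$$
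where $(\rho_t^*)_s$ acts on the $s$-th auxiliary factor. The operator $\Xi$ is a positive multiple of a projector. The operator $K$ is Hermitian, commutes with $\Xi$, and satisfies $\|K\|\le t/R$.

With $\varrho=\rho_1^*\otimes\cdots\otimes\rho_{t-1}^*$, define the completely positive map
$$\Psi(A)=\operatorname{tr}_{\rm aux}\big[(I\otimes\varrho^{1/2})\,\Xi^{1/2}A\,\Xi^{1/2}\,(I\otimes\varrho^{1/2})\big].$$
Every element of $\mathbb S_t$ is uniquely of the form $\pi$ or $\pi\,(s\,t)$, with $\pi\in\mathbb S_{t-1}$ and $s<t$. Transposing inside the trace shows that the corresponding coefficients in the Weingarten formula are $\operatorname{tr}(V_\pi\varrho)$ and $\operatorname{tr}(V_\pi(\rho_t^*)_s\varrho)$. Thus $G\omega=\Psi(1+K)$. The same reasoning applies to $I/d$ in place of $\rho_t$, so
$$\Big(1-\frac tR\Big)\Psi(1)\le G\omega\le\Big(1+\frac tR\Big)\Psi(1),\qquad \Big(1-\frac td\Big)\Psi(1)\le G\omega'\le\Big(1+\frac td\Big)\Psi(1).\tag{8}$$
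Conjugating by $G^{-1/2}$ proves item 1.

By (8), the operators $\omega$, $\omega'$ and $\Psi(1)$ have the same support, on which we take all inverses. We use the standard bound $D(\omega\|\omega')\le\ln\operatorname{tr}(\omega\,\omega'^{-1}\omega)$. We also use the Schwarz inequality $\Psi(A)\Psi(1)^{-1}\Psi(A)\le\Psi(A^2)$ for Hermitian $A$ [17]. Together with (8), the latter gives
$$\operatorname{tr}(\omega\,\omega'^{-1}\omega)\le\frac{\operatorname{tr}\Psi((1+K)^2)}{(1-t/d)(d-t)^t}.$$

The map $\Psi$ acts trivially on the $t$-th factor. In the numerator we may therefore replace $(1+K)^2$ by its normalized partial trace over that factor, which is
$$1+\sum_s(\rho_t^*)_s^2+\frac2d\sum_s(\rho_t^*)_s+\frac1d\sum_{s\ne s'}V_{(s\,s')}\otimes(\rho_t^*)_s(\rho_t^*)_{s'} .$$
This operator has norm at most $1+t/R^2+3/d$. Finally, (8) gives $\operatorname{tr}\Psi(1)\le(d+t)^t/(1-t/d)$. Taking logarithms proves item 2. ∎

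### 4.2 Distinguishing scrambled Pauli channels

For a distribution $r$ on $\{0,\dots,n\}$, let $\mathcal N_r$ be the channel that draws $w\sim r$ and applies a uniformly random Pauli string of weight $w$.

For an integer $m\ge1$, call a real polynomial $s(z)=\sum_ws_wz^w$ *$m$-balanced* if it is divisible by $(1-z)(1-3z)^m$ and
$$\deg s\le n/2,\qquad s_0>0,\qquad \sum_w|s_w|=1 .$$
Since $s(1)=0$, the formula $r_w^\pm=\frac12\delta_{w0}+\max(\pm s_w,0)$ defines two distributions whose difference is $s$.

**Problem 1.** Fix an $m$-balanced polynomial. The unknown channel is $\mathcal E_\pm=\mathcal U\circ\mathcal N_{r^\pm}$, where the sign is uniform and $\mathcal U$ is conjugation by a Haar-random unitary drawn once. Determine the sign.

**Theorem 4.** *Let $R=\binom nm$. Solving Problem 1 with product access and success probability $2/3$ requires $T\ge\sqrt{R/6}$ calls. For fixed $m$ and sufficiently large $n$, a non-adaptive algorithm requires $T>R/10$ calls.*

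*Proof.* A uniformly random non-identity Pauli maps a pure qubit state $\phi$ to $\frac13\phi+\frac23\phi^\perp$. On a product input $\psi$, the channel $\mathcal N_r$ therefore replaces a uniformly random set of $i$ qubits by their orthogonal states. The number $i$ has generating function $\sum_wr_w((1+2z)/3)^w$.

The polynomial $s((1+2z)/3)$ is divisible by $z^m$, so each value $i<m$ has the same probability under both signs. Conditioned on a value $m\le i\le n/2$, the output has norm $1/\binom ni\le1/R$. Hence
$$\mathcal N_{r^\pm}(\psi)=\lambda\rho_\psi+(1-\lambda)\rho_\psi^\pm,\qquad\|\rho_\psi^\pm\|\le1/R,\tag{9}$$
where $\lambda$ and $\rho_\psi$ do not depend on the sign. We compare both hypotheses with a *reference experiment*, in which $\rho_\psi^\pm$ is replaced by $I/d$. This experiment is well defined because the inputs are specified classically.

**Adaptive algorithms.** We may assume $2T\le R$. Fix a complete sequence $\ell$ of classical outcomes; for continuous outcomes, read probabilities as densities. The sequence determines all the inputs. Composing the corresponding operations of the algorithm gives an operator $H_\ell\ge0$ with the following property: if the calls return $\rho_1,\dots,\rho_T$, then $\ell$ has probability $\operatorname{tr}[H_\ell(\rho_1\otimes\cdots\otimes\rho_T)]$.

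Expand each output by (9) and average over $U$. Lemma 4(1) applies in any tensor position, so we can replace the states $\rho_\psi^\pm$ one at a time. This gives
$$\Pr\nolimits_\pm[\ell]\ge(1-2T/R)^T\Pr\nolimits_{\rm ref}[\ell]\ge(1-2T^2/R)\Pr\nolimits_{\rm ref}[\ell].$$
The two outcome distributions thus have total variation distance at most $2T^2/R$. Success requires this distance to be at least $1/3$.

**Non-adaptive algorithms.** Suppose $T\le R/10$. By convexity, we may fix the inputs and fix which calls return the first term of (9). Put these calls first, and let their number be $T_0$. Let $\omega_t$ be the averaged state of the first $t$ outputs under either sign. The reference state is $\omega_{T_0}\otimes(I/d)^{\otimes(T-T_0)}$. Telescoping the entropies and applying Lemma 4(2) gives
$$D\big(\omega_T\,\big\|\,\omega_{T_0}\otimes(I/d)^{\otimes(T-T_0)}\big)=\sum_{t>T_0}D(\omega_t\|\omega_{t-1}\otimes I/d)\le\frac{T^2}{R^2}+O\Big(\frac{T^3}d\Big).$$
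For fixed $m$, this is at most $1/100+o(1)$. By Pinsker's inequality and the triangle inequality, the two hypotheses have trace distance below $1/3$ for large $n$. ∎

### 4.3 Unitarity estimation

The channels in Problem 1 are unital. The eigenvalues of their Jamiołkowski states are the probabilities of the Pauli errors, so
$$\mathfrak u(\mathcal E_\pm)=\sum_w\frac{(r_w^\pm)^2}{3^w\binom nw}.$$
The negative coefficients of $s$ have total modulus $1/2$. Therefore
$$\mathfrak u(\mathcal E_+)-\mathfrak u(\mathcal E_-)\ge s_0-\frac12\max_{w\ge1}\frac{|s_w|}{3^w\binom nw}.\tag{10}$$
Whenever this gap exceeds $2\epsilon$, an estimate to precision $\epsilon$ solves Problem 1.

**Theorem 5 (Lower bound, adaptive algorithms).** *For every $n$ and every $\epsilon$ below an absolute constant, estimating the unitarity of unital channels to precision $\epsilon$ with product access requires $(2+n/k)^{\Omega(k)}$ calls.*

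*Proof.* Assume $k\ge12$. First suppose $n\ge2k$. Take $m=\lfloor(k-4)/2\rfloor\ge k/4$ and
$$s(z)=\frac{(1-z)(1-3z)^m}{2\cdot4^m}.$$
Its coefficients alternate in sign, so $\sum_w|s_w|=s(-1)=1$ and $s$ is $m$-balanced. Moreover, $|s_w|\le s_03^w\binom{m+1}w$. The gap in (10) is thus at least $s_0/2=4^{-m-1}>2\epsilon$. Theorem 4 gives
$$6T^2\ge\binom nm\ge(2n/k)^{k/4}\ge(2+n/k)^{k/4}.$$

If $n<2k$, then $2+n/k<4$. In this case we use the bound $\Omega(\epsilon^{-2})=\Omega(4^k)$ of [1]. It holds with unrestricted coherent access and is proved there for mixtures of two unitaries, which are unital. ∎

**Theorem 6 (Lower bound, non-adaptive algorithms).** *Fix $m\ge1$ and $\epsilon<3^{-m}/(32m)$. For sufficiently large $n$, estimating the unitarity of unital channels to precision $\epsilon$ with non-adaptive product access requires more than $\binom nm/10$ calls.*

*Proof.* The function $f(z)=(1-3z)/(3-z)$ satisfies $|f|=1$ and $|f'|\le2$ on the unit circle. The Taylor coefficients $c_w$ of $f^m$ therefore satisfy $\sum_ww^2c_w^2\le4m^2$. By Cauchy–Schwarz,
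$$\sum_w|c_w|\le1+2m\pi/\sqrt6<4m .$$
In $f^m$, replace $(3-z)^{-m}$ by a Taylor polynomial of sufficiently high degree, depending only on $m$. This yields a polynomial $h$ divisible by $(1-3z)^m$, with $h(0)=3^{-m}$, whose coefficients have total modulus at most $4m$.

Normalize $(1-z)h(z)$ to obtain $s$. For large $n$, it is $m$-balanced, and $s_0\ge3^{-m}/(8m)$. The gap in (10) is then at least $s_0-1/(6n)\ge s_0/2>2\epsilon$, so Theorem 4 applies. ∎

For small $\epsilon$, the largest admissible $m$ is $\log_3(1/\epsilon)-O(\log k)$. This gives the exponent stated in Section 1.1.

## 5 Benchmarking with Bell pairs

The hard channels above become easy once two input qubits can be entangled. Let $n$ be even. Choose a uniformly random perfect matching of the qubits and put a Bell pair on each edge. Then apply an independent uniformly random Clifford gate to each qubit. Call the resulting state $\psi$.

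**Theorem 7.** *For even $n$ and unital $\mathcal E$,*
$$\mathfrak u(\mathcal E)\le\mathbb E_\psi\operatorname{tr}\big(\mathcal E(\psi)^2\big)\le\mathfrak u(\mathcal E)+\frac1{3(n-1)} .$$
*Hence $O(\epsilon^{-2})$ SWAP tests estimate $\mathfrak u$ to any precision $\epsilon\ge1/n$.*

*Proof.* Expand $\psi$ in Pauli strings in Proposition 1(2). The ensemble is invariant under Pauli conjugation, so the cross terms vanish and
$$\mathbb E_\psi\operatorname{tr}\big(\mathcal E(\psi)^2\big)=\sum_P\alpha_P\,\mathbb E_\psi\operatorname{tr}(P\psi)^2 .$$
The identity contributes $\mathfrak u$.

Let $P$ have weight $w>0$. Given the matching, the mean of $\operatorname{tr}(P\psi)^2$ is $3^{-w/2}$ if the support of $P$ is a union of edges, and $0$ otherwise. For even $w$ with $2\le w\le n-2$, this event has probability
$$\prod_{i=1}^{\min(w,n-w)/2}\frac{2i-1}{n-2i+1}\le\frac1{n-1}.$$
For $w=n$, we have $3^{-n/2}\le1/(3(n-1))$. The stated inequalities now follow from $\sum_P\alpha_P=1$. If $\epsilon\ge1/n$, the bias is at most $2\epsilon/3$, and Hoeffding's inequality gives the number of tests. ∎

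## A Proof of Lemma 3

A unitary *block-encodes* $A$ if its corner with all ancillas in $|0\rangle$ equals $A$. Applying it with fresh ancillas and measuring them realizes the success operator $A$. Below, a use of a unitary may be controlled or inverted. We need the following known facts, whose costs do not depend on the dimension.

**(a) Block-encoding from copies** ([13, Corollary 21] and [14], building on [16]). For every $\delta>0$ and every state $\rho$, there is a block-encoding $U_\rho$ of $\rho/2$ such that each use of it can be simulated to diamond-norm error $\delta$. The simulation is a circuit independent of $\rho$ that consumes $\operatorname{poly}(1/\delta)$ copies of $\rho$.

**(b) Arithmetic** [15]. Products of block-encoded operators can be block-encoded with one use of each. The same holds for linear combinations whose coefficients have total modulus at most $1$.

**(c) Polynomials** [15]. Let $A$ be Hermitian, and let $q$ be a real polynomial bounded by $1/2$ on $[-1,1]$. Then $q(A)$ can be block-encoded with $O(\deg q)$ uses of a block-encoding of $A$.

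**(d) Amplification** [15]. If $\Gamma>1$, $0<\beta<1/2$ and $\Gamma\|A\|\le1-\beta$, then an operator within $\beta$ of $\Gamma A$ can be block-encoded with $\operatorname{poly}(\Gamma/\beta)$ uses of a block-encoding of $A$.

*Proof of Lemma 3.* In a single-qubit Pauli basis, $|0\rangle\langle1|$ is a combination of four Pauli eigenprojectors with coefficients of modulus $1/2$. If $|y\oplus y'|\le2j+1$, then $\mathcal E(|y\rangle\langle y'|)$ is therefore a combination of at most $4^{2j+1}$ outputs on products of Pauli eigenstates. Its coefficients have total modulus at most $2^{2j+1}$. If calls can fail, each such output is a known corner of the returned state.

Put $\kappa=2^{2j+2}B^2$. By (3) and (b), each operator $C_{A,A'}/\kappa$ that we need has a block-encoding with at most $4^{2j+1}B^2$ uses of the unitaries $U_\rho$.

The function $h(t)=\frac12(1+\kappa|t|/\eta)^{-1/2}$ is bounded by $1/2$ and is $(\kappa/\eta)$-Lipschitz. By Jackson's theorem, it is within $\beta'$ on $[-1,1]$ of a polynomial of degree $O(\kappa/(\eta\beta'))$ that is also bounded by $1/2$. For $t\le N$ and the appropriate sets $A,A'$,
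$$M_t=\Gamma\,h(C_{A,A}/\kappa)\,\frac{C_{A,A'}}\kappa\,h(C_{A',A'}/\kappa),\qquad\Gamma=4\kappa/\eta .$$
For $M_{N+1}$, omit the first factor $h$ and take $\Gamma=2\kappa/\sqrt\eta$.

Set $\beta=\gamma/(8(N+2))$ and $\beta'=\beta/(2\Gamma)$. Facts (b) and (c) give a block-encoding of an operator within $\beta/\Gamma$ of $M_t/\Gamma$. Amplifying by $(1-2\beta)\Gamma$ with (d) gives a contraction within $4\beta$ of $M_t$. These errors change the acceptance probability by at most $8\beta(N+2)=\gamma$.

The whole circuit makes $Q=\operatorname{poly}(B,2^j,n,1/\gamma)$ uses of the unitaries $U_\rho$. Simulating each use by (a) with error $\gamma/Q$ changes the acceptance probability by at most another $\gamma$, and consumes $\operatorname{poly}(Q/\gamma)$ outputs in total. The required inputs depend only on $b$ and the walk, so they can all be chosen in advance. ∎
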